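\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\serv}{\mathsf{serv}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\cost}{\mathsf{cost}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Scale-by-scale guarantees for MTS\\ on general metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebrahimnejad and Lee gave a mirror descent algorithm for metrical task systems (MTS) on $n$-point metric spaces that is $1$-competitive for service costs and $O((\log n)^2)$-competitive for movement costs. The exponent $2$ is now known to be optimal. We strengthen their theorem by showing that the second logarithm comes only from summing over scales. On every metric space there is an algorithm with the same two guarantees whose movement at each individual scale is $O(\log n)$-competitive. If both players pay for their movement at every scale, the competitive ratio is $\Theta(\log n)$ on \emph{every} $n$-point space. We also bound the usual ratio by the square of a volume growth functional that lies between $\sqrt{\log n}$ and $2\log n$. All three algorithms come from one family of entropic regularizers, and none needs an additive constant.
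\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Fix a metric space $(X,d)$ with $n\ge2$ points and an initial state $\rho_0\in X$. In the MTS problem \cite{BLS92}, cost functions $c_1,\dots,c_T:X\to\R_+$ arrive one at a time, and an online algorithm picks a state $\rho_t$ after seeing $c_t$. A trajectory $\gamma=(x_0,\dots,x_T)$ with $x_0=\rho_0$ has service and movement costs
\[
\serv(\gamma):=\sum_{t\ge1} c_t(x_t),\qquad \move(\gamma):=\sum_{t\ge1} d(x_{t-1},x_t),
\]
and the offline optimum is $\cost^*:=\min_\gamma[\serv(\gamma)+\move(\gamma)]$. A randomized algorithm with trajectory $\rho$ is \emph{$1$-competitive for service and $\alpha$-competitive for movement} if, for some constant $\beta$ and all inputs,
\[
\E\,\serv(\rho)\le\cost^*+\beta,\qquad \E\,\move(\rho)\le\alpha\cdot\cost^*+\beta .
\]

Bubeck, Cohen, Lee, and Lee \cite{BCLL19} proved that the competitive ratio is $O((\log n)^2)$. Coester and Lee \cite{CL19} obtained the two guarantees above with $\alpha=O((\log n)^2)$. Ebrahimnejad and Lee \cite{EL21} did the same with a regularizer built directly from $(X,d)$, in place of a random tree embedding.

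It was long conjectured that the ratio is $\Theta(\log n)$ on every space. Bubeck, Coester, and Rabani \cite{BCR23} proved the lower bound $\Omega(\log n)$ for every space, but refuted the conjecture with spaces that require $\Omega((\log n)^2)$. A matching $O((\log k)^2)$ bound for the $k$-server problem has since been announced \cite{Ope26}. So the worst-case order in \cite{EL21} cannot be lowered, and a stronger theorem has to distinguish between scales, inputs, or spaces. We give one result of each kind.

\paragraph{Movement at a given scale.}
For $r>0$, let $N_r(\gamma)$ be the least number of cuts that split $\gamma$ into consecutive pieces of diameter at most $r$. This is a version of the jump counting function of harmonic analysis (see \cite{JSW08}). It counts every step longer than $r$, and also every displacement of that size made up of short steps. The \emph{multiscale variation} of $\gamma$ is
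\[
\var(\gamma):=\int_0^\infty N_r(\gamma)\,dr .
\]
By Lemma~\ref{lem:var} below,
\begin{equation}\label{eq:chain}
\sup_{r>0} rN_r(\gamma)\le\move(\gamma)\le\var(\gamma)\le O(\log n)\,\move(\gamma).
\end{equation}
Our first theorem contains the guarantee of \cite{EL21}, and adds that the conjectured $O(\log n)$ bound holds at each scale.

\begin{theorem}\label{thm:A}
On every $n$-point metric space there is a randomized online algorithm such that, for every input,
\[
\E\,\serv(\rho)\le\cost^*,\qquad
\sup_{r>0} r\,\E N_r(\rho)\le O(\log n)\,\cost^*,\qquad
\E\,\var(\rho)\le O((\log n)^2)\,\cost^*.
\]
\end{theorem}

The second theorem shows that the extra logarithm is only needed on inputs whose good offline solutions are active at many scales. Define $\cost^*_{\var}:=\min_\gamma[\serv(\gamma)+\var(\gamma)]$.

\begin{theorem}\label{thm:B}
On every $n$-point metric space there is a randomized online algorithm such that, for every input,
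\[
\E\,\serv(\rho)\le\cost^*_{\var},\qquad \E\,\var(\rho)\le O(\log n)\,\cost^*_{\var}.
\]
\end{theorem}

Running this algorithm on the costs $\lambda c_t$, for any fixed $\lambda>0$, gives for every $\gamma$
\begin{equation}\label{eq:scaled}
\E\,\serv(\rho)\le\serv(\gamma)+\var(\gamma)/\lambda,\qquad
\E\,\move(\rho)\le O(\log n)\,[\lambda\,\serv(\gamma)+\var(\gamma)].
\end{equation}
If $\var\le\lambda\,\move$ for all trajectories in $X$, the movement ratio is therefore $O(\lambda\log n)$. By \eqref{eq:chain}, this again contains the guarantee of \cite{EL21}.

With $\lambda$ a small multiple of $1/\log n$, the expected total cost is at most $2\,\serv(\gamma)+O(\log n)\var(\gamma)$. This one algorithm is $O(\log n\log m)$-competitive against trajectories that visit $m\ge 2$ points, for all $m$ at once (Lemma~\ref{lem:var}). It is $O(\log n)$-competitive against diffusive walks in a graph, meaning those with $N_r=O(\move/r^2)$ for $r\ge1$.

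\paragraph{Volume growth.}
Balls are closed, and $\log$ has base $2$. Put $r_k:=32^{-k}\diam(X)$. For $s\in[0,1]$, let $\psi_s(z):=\min(z,z^s)$ and define
\[
g_k(x):=\log\frac{|B(x,r_{k-2})|}{|B(x,r_k)|},\qquad
\Gamma_s:=\max_{x\in X}\sum_{k\ge1}\psi_s(g_k(x)).
\]
The sum $\sum_{k\ge1}g_k(x)$ telescopes to $2\log n$. Hence $\Gamma_s\le 2\log n$, and $\Gamma_{1/2}\ge\sqrt{\log n}$ because $\psi_{1/2}$ is subadditive.

\begin{theorem}\label{thm:C}
On every finite metric space there is a randomized online algorithm with $\E\,\serv(\rho)\le\cost^*$ and $\E\,\move(\rho)\le O(\Gamma_{1/2}^2)\,\cost^*$ for every input.
\end{theorem}

For example, in a bounded-degree graph $g_k=O(r_k)$, so $\Gamma_{1/2}^2=O(\diam X)$. When the diameter is $O(\log n)$, this gives the optimal ratio $\Theta(\log n)$.

The last theorem shows that these bounds are sharp.

\begin{theorem}\label{thm:D}
\textup{(a)} On every $n$-point metric space, an algorithm satisfying $\E[\serv(\rho)+\move(\rho)]\le\alpha\cdot\cost^*_{\var}+\beta$ has $\alpha=\Omega(\log n)$.

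\textup{(b)} For all large $n$ and all $1\le\lambda\le\log n$, there is a space on at most $n$ points with $\var\le O(\lambda)\,\move$ and $\Gamma_{1/2}^2=O(\lambda\log n)$, on which every algorithm that is $1$-competitive for service has movement ratio $\Omega(\lambda\log n)$.
\end{theorem}

Theorems~\ref{thm:B} and~\ref{thm:D}(a) say that the refuted conjecture becomes true, on every space, when length is replaced by multiscale variation. The single-scale bound in Theorem~\ref{thm:A} is already tight on the uniform metric \cite{BLS92}. We do not determine the usual competitive ratio of each individual space: part (b) only shows that Theorem~\ref{thm:C} is tight as a function of $n$ and $\Gamma_{1/2}$.

\paragraph{Relation to earlier techniques.}
The noisy conditional entropy, its discrete update, and the idea of an auxiliary potential centered at the prior are due to \cite{CL19}. Our covers simplify the greedy nets and the ball-size condition of \cite{EL21}, and the telescoping of volume ratios goes back to \cite{FRT04}. Lifting whole trajectories to a tree that contains several copies of each point is the multi-embedding method of Bartal and Mendel \cite{BM04}, who also obtained better bounds for small aspect ratio and for expanders. Letting a dominant child take the remaining mass also appears in \cite{Ope26}. The proof of Theorem~\ref{thm:D}(b) adapts the three-stage construction and the escape prices of \cite{BCR23}.

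We add three things. The learning rate of an edge is decoupled from its information content. Movement is bounded level by level, with no depth reduction. And the offline trajectory is lifted deterministically, changing its cluster at a scale only when it has moved at that scale.

\section{A family of multiscale entropies}

From now on $\diam(X)=1$, so $r_k=32^{-k}$.

\paragraph{Marked trees.}
A \emph{marked tree} is a finite rooted tree with all leaves at depth $K$, together with numbers $\theta_v>0$ that sum to $1$ over the children of each internal vertex. Write $|v|$ for the depth of $v$, and put $\eta_v:=\log(1/\theta_v)$. We identify a leaf $\ell$ with the set of non-root vertices on its path from the root.

At each internal vertex, call one child with the largest $\theta_v$ \emph{heavy} and the other children \emph{light}. A light vertex has $\eta_v\ge1$.

\paragraph{The regularizer.}
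Fix $s\in[0,1]$. The \emph{rate} of $v$ is $a_v:=\eta_v^s$ if $v$ is light, and $a_v:=1-\theta_v$ if $v$ is heavy. Since $1-\theta_v\le\min(1,\eta_v)$, in both cases
\begin{equation}\label{eq:rate}
a_v\le\psi_s(\eta_v).
\end{equation}
For a probability vector $p$ on the children of $u$, let
\[
\Phi_u(p):=\sum_{v\text{ light}}\frac{1}{a_v}(p_v+\delta_v)\ln(p_v+\delta_v),\qquad \delta_v:=\theta_v/a_v .
\]
The heavy coordinate is determined by the others, so $\Phi_u$ is strictly convex on the simplex. Its Bregman divergence is
\[
\D_u(p\,\|\,q)=\sum_{v\text{ light}}\frac1{a_v}\Big[(p_v+\delta_v)\ln\frac{p_v+\delta_v}{q_v+\delta_v}+q_v-p_v\Big].
\]For $s=1$ the light rates are essentially those of \cite{CL19,EL21}.

\subsection{Mirror descent dynamics}

A state $q$ assigns to each internal vertex $u$ a distribution $q^{(u)}$ on its children. Let $Q_v$ be the product of these probabilities on the path from the root to $v$; define $P_v$ from a state $p$ in the same way. We start in any state with $Q_{\ell_0}=1$, where $\ell_0$ is a given leaf.

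Fix $\kappa>0$. Given nonnegative costs $c$ on the leaves, set $\hat c_\ell:=c(\ell)$ and compute the next state from the bottom up:
\begin{equation}\label{eq:step}
p^{(u)}:=\argmin_{p}\Big\{\frac{r_{|u|+1}}{\kappa}\,\D_u(p\,\|\,q^{(u)})+\sum_v p_v\hat c_v\Big\},\qquad
\hat c_u:=\sum_v p^{(u)}_v\hat c_v .
\end{equation}
The service cost of this step is $\sum_\ell P_\ell\, c(\ell)$, which is the value of $\hat c$ at the root. Its movement at depth $k$ is
\[
\Delta_k:=\tfrac12\sum_{|v|=k}|P_v-Q_v| .
\]
Let $J_k$ be the sum of $\Delta_k$ over all steps.

\subsection{Metric compatibility}

Offline movement on the tree is measured by
\[
\dist_s(\ell,\ell'):=\sum_{v\in\ell\triangle\ell'}r_{|v|}\,\psi_{1-s}(\eta_v),
\]
which satisfies the triangle inequality. A larger $s$ raises the rates and lowers this distance. The upper bounds rest on two statements, proved in Sections~\ref{sec:analysis} and~\ref{sec:tree}.

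\begin{theorem}\label{thm:md}
For every marked tree, $s\in[0,1]$, and $\kappa>0$, there is $\varepsilon>0$ with the following property. Let $c_1,\dots,c_T$ be costs with $\|c_t\|_\infty\le\varepsilon$, let $\ell_1,\dots,\ell_T$ be any leaves, and put
\[
W:=\sum_t c_t(\ell_t)+\frac5\kappa\sum_t\dist_s(\ell_{t-1},\ell_t).
\]
Then the dynamics \eqref{eq:step} have total service cost at most $W$, and
\[
\max_k r_kJ_k\le28\kappa W\max_v\psi_s(\eta_v),\qquad
\sum_k r_kJ_k\le28\kappa W\max_\ell\sum_{v\in\ell}\psi_s(\eta_v).
\]
\end{theorem}

\begin{theorem}\label{thm:tree}
For every finite metric space $(X,d)$ and $\rho_0\in X$, there are a marked tree, a map $\ell\mapsto\bar\ell$ from its leaves to $X$, and a leaf $\ell_0$ with $\bar\ell_0=\rho_0$, such that for all $s\in[0,1]$:
\begin{enumerate}
\item[(i)] The leaves below a vertex of depth $k$ map to a set of diameter at most $8r_k$, and $8r_K$ is less than the smallest distance in $X$.
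\item[(ii)] Every leaf satisfies $\sum_{v\in\ell}\psi_s(\eta_v)\le\Gamma_s$.
\item[(iii)] Every trajectory $\gamma=(x_t)$ has a lift $\ell_0,\ell_1,\dots,\ell_T$ with $\bar\ell_t=x_t$ and
\[
\sum_t\dist_s(\ell_{t-1},\ell_t)\le24\,\Gamma_{1-s}\,\move(\gamma),\qquad
\sum_t\dist_1(\ell_{t-1},\ell_t)\le12\,\var(\gamma).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:A}--\ref{thm:C}]
Use the tree of Theorem~\ref{thm:tree} with the costs $\ell\mapsto c_t(\bar\ell)$. Split each cost into equal pieces of norm at most $\varepsilon$, and run \eqref{eq:step} on the pieces.

Couple consecutive leaf distributions by matching as much mass as possible inside each subtree, from the bottom up. The mass matched below $v$ is $\min(P_v,Q_v)$. So we can maintain a random leaf whose depth-$k$ ancestor changes with probability $\Delta_k$, for all $k$ at once. Among the points it visits on the pieces of $c_t$, let $\rho_t$ be one that minimizes $c_t$. Passing to this subsequence increases neither the service cost nor any $N_r$.

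Cutting whenever the depth-$k$ ancestor changes gives $\E N_{8r_k}(\rho)\le J_k$, by (i). The function $r\mapsto N_r$ is nonincreasing, is constant for $r\le8r_K$, and vanishes for $r\ge1$. Since $8r_{k-1}=256r_k$,
\[
\sup_r r\,\E N_r(\rho)\le256\max_k r_kJ_k,\qquad \E\,\var(\rho)\le256\sum_k r_kJ_k .
\]
Now apply Theorem~\ref{thm:md} to the lift of an optimal trajectory, and use (ii) and (iii).
\begin{itemize}
\item For Theorem~\ref{thm:A}, take $s=0$ and $\kappa=120\,\Gamma_1$. Then $W\le\cost^*$, $\psi_0\le1$, and $\Gamma_0,\Gamma_1\le2\log n$.
\item For Theorem~\ref{thm:B}, take $s=1$ and $\kappa=60$. Then $W\le\cost^*_{\var}$ and $\Gamma_1\le2\log n$.
\item For Theorem~\ref{thm:C}, take $s=1/2$ and $\kappa=120\,\Gamma_{1/2}$. Then $W\le\cost^*$, and $\move\le\var$.\qedhere
\end{itemize}
\end{proof}

\section{Construction of a compatible tree over $(X,d)$}\label{sec:tree}

We first cover $X$ at each scale by overlapping clusters. We then use the overlaps to lift trajectories lazily.

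\subsection{Hierarchical covers}

Choose $K$ so that $8r_K$ is less than the smallest distance in $X$. For $1\le k\le K$, scan the points in nonincreasing order of $|B(x,r_k)|$, and keep a point if its ball is disjoint from the balls already kept. Let $U_k$ be the set of points kept. For $y\in U_k$, define the cluster
\[
C_k(y):=\{x\in B(y,4r_k): |B(x,r_k)|\le|B(y,r_k)|\}.
\]

\begin{lemma}\label{lem:cover}
For every $x\in X$ there is $\varphi_k(x)\in U_k$ with $B(x,r_k)\subseteq C_k(\varphi_k(x))$.
\end{lemma}

\begin{proof}
Let $z\in B(x,r_k)$ maximize $|B(z,r_k)|$. By the scanning rule, some $y\in U_k$, possibly $z$ itself, satisfies $d(y,z)\le2r_k$ and $|B(y,r_k)|\ge|B(z,r_k)|$. Every point of $B(x,r_k)$ is within $2r_k$ of $z$, and therefore lies in $C_k(y)$.
\end{proof}

The vertices of depth $k$ are the sequences $v=(y_1,\dots,y_k)\in U_1\times\dots\times U_k$ for which
\[
X_v:=C_1(y_1)\cap\dots\cap C_k(y_k)
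\]
is nonempty. The parent of $v$ is obtained by deleting $y_k$. The root is the empty sequence, and its set is $X$.

The clusters at each scale cover $X$, so all leaves have depth $K$. Also $\diam X_v\le8r_k$. In particular, for a leaf $\ell$ the set $X_\ell$ is a single point, which we call $\bar\ell$. This gives Theorem~\ref{thm:tree}(i).

Among the children of a vertex, let $\theta_v$ be proportional to $|B(y_k,r_k)|$.

\begin{lemma}\label{lem:info}
If $v=(y_1,\dots,y_k)$ and $x\in C_k(y_k)$, then $\eta_v\le g_k(x)$.
\end{lemma}

\begin{proof}
Let $u$ be the parent of $v$. The balls $B(y,r_k)$ belonging to the children of $u$ are disjoint, and each of their points is within $5r_k$ of $X_u$. The point $x$ is within $8r_k$ of $X_u$. Since $13r_k+8r_{k-1}\le r_{k-2}$, all these balls lie in $B(x,r_{k-2})$. Hence
\[
\theta_v\ge\frac{|B(y_k,r_k)|}{|B(x,r_{k-2})|}\ge\frac{|B(x,r_k)|}{|B(x,r_{k-2})|}.\qedhere
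\]
\end{proof}

As $\psi_s$ is nondecreasing, taking $x=\bar\ell$ proves Theorem~\ref{thm:tree}(ii). The case $s=1$ also shows that the tree has at most $n^2$ leaves.

\subsection{Distortion analysis}

Fix a trajectory $\gamma=(x_0,\dots,x_T)$ and write $d_t:=d(x_{t-1},x_t)$. We begin with the facts about $\var$ used in the introduction.

\begin{lemma}\label{lem:var}
If $\gamma$ visits $m$ distinct points, then $rN_r(\gamma)\le\move(\gamma)\le\var(\gamma)$ for all $r>0$, and
\[
\var(\gamma)\le\sum_{t:\,d_t>0} d_t\Big(1+\ln\frac{\diam X}{d_t}\Big),\qquad
\var(\gamma)\le2(1+\ln 2m)\,\move(\gamma).
\]
\end{lemma}

\begin{proof}
Every step longer than $r$ must be cut. Integrating over $r$ gives $\move\le\var$.

Cutting greedily from the left produces at least $N_r$ subpaths, with no steps in common, whose endpoints are more than $r$ apart. Hence $rN_r\le\sum_t\min(d_t,r)\le\move(\gamma)$. Dividing by $r$ and integrating up to $\diam X$ gives the first displayed bound.

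After erasing loops, each of these subpaths has fewer than $m$ steps. The steps shorter than $r/2m$ then have total length less than $r/2$. Therefore
\[
rN_r\le2\sum_t\min(d_t,r)\,\mathbf 1\{r\le2md_t\},
\]
and integrating gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}(iii)]
Define nested partitions of $\{0,\dots,T\}$ into intervals, starting from the finest. Let $\mathcal I_{K+1}$ consist of singletons. Form $\mathcal I_k$ by merging intervals of $\mathcal I_{k+1}$ greedily from the left, as long as the points visited in the merged interval have diameter at most $r_k$. Then:
\begin{equation}\label{eq:pair}
\text{the points visited in two adjacent intervals of $\mathcal I_k$ have diameter greater than $r_k$.}
\end{equation}

For $t\in I\in\mathcal I_k$, put $y_k(t):=\varphi_k(x_{\min I})$. Lemma~\ref{lem:cover} gives $x_t\in C_k(y_k(t))$. Thus $\ell_t:=(y_1(t),\dots,y_K(t))$ is a leaf with $\bar\ell_t=x_t$, and $\ell_0$ depends only on $\rho_0$.

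Because the partitions are nested, the depth-$k$ ancestor of $\ell_t$ is the same vertex $v_I$ for all $t\in I\in\mathcal I_k$. Let $\mathcal J_k:=\mathcal I_k$ if $|\mathcal I_k|\ge2$, and $\mathcal J_k:=\emptyset$ otherwise. Each interval is entered at most once and left at most once, so
\begin{equation}\label{eq:lift}
\sum_t\dist_s(\ell_{t-1},\ell_t)\le2\sum_{k=1}^K\sum_{I\in\mathcal J_k}r_k\,\psi_{1-s}(\eta_{v_I}).
\end{equation}

\emph{The bound by variation.} By \eqref{eq:pair}, $N_{r_k}\ge\lfloor|\mathcal J_k|/2\rfloor\ge|\mathcal J_k|/3$. Monotonicity of $N_r$ gives $\sum_k r_kN_{r_k}\le2\var(\gamma)$. For $s=1$ we have $\psi_{1-s}\le1$, so \eqref{eq:lift} is at most $12\var(\gamma)$.

\emph{The bound by length.} Fix $I\in\mathcal J_k$ and an adjacent interval $I'$, and let $z:=x_{\min I}$. By \eqref{eq:pair}, the trajectory is outside $B(z,r_k/2)$ at some time in $I\cup I'$. Follow it from time $\min I$ toward that time, forward or backward, until it first leaves this ball.

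The steps traversed have total length more than $r_k/2$. Each has an endpoint in $B(z,r_k)\subseteq C_k(\varphi_k(z))$, where Lemma~\ref{lem:info} applies. Hence
\[
r_k\,\psi_{1-s}(\eta_{v_I})\le2\sum_{t:\ t-1,\,t\in I\cup I'}d_t\big[\psi_{1-s}(g_k(x_{t-1}))+\psi_{1-s}(g_k(x_t))\big].
\]
For fixed $k$, a step is counted for at most three intervals $I$. Summing over $I$ and $k$ bounds \eqref{eq:lift} by $24\,\Gamma_{1-s}\sum_t d_t$.
\end{proof}

\section{Competitive analysis}\label{sec:analysis}

We prove Theorem~\ref{thm:md} with $\varepsilon:=r_K/(12\kappa\bar a)$, where $\bar a:=\max(1,\max_v a_v)$.

\subsection{Bounding the service cost}

Let $e_v$ be the point mass at $v$, and let $u(v)$ be the parent of $v$. For a leaf $\ell$, define
\[
\D(\ell\,\|\,q):=\frac1\kappa\sum_{v\in\ell}r_{|v|}\,\D_{u(v)}(e_v\,\|\,q^{(u(v))}).
\]
This is nonnegative, and it vanishes for $\ell_0$ and the initial state.

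\begin{lemma}\label{lem:service}
For all leaves $\ell,\ell'$ and every step $q\to p$ of \eqref{eq:step},
\[
\D(\ell'\,\|\,q)-\D(\ell\,\|\,q)\le\frac5\kappa\dist_s(\ell,\ell'),\qquad
\D(\ell\,\|\,p)-\D(\ell\,\|\,q)\le c(\ell)-\hat c_{\mathrm{root}} .
\]
\end{lemma}

\begin{proof}
In $\D_u(e_v\,\|\,q^{(u)})$, the term of a light child $w\ne v$ is at most $q_w$. If $v$ is light, its own term is at most
\[
\frac{(1+\delta_v)\ln(1+1/\delta_v)}{a_v}\le\frac{1+\ln(2a_v/\theta_v)}{a_v}\le2+\frac{\eta_v}{a_v}.
\]
So in all cases $0\le\D_u(e_v\,\|\,q^{(u)})\le3+\psi_{1-s}(\eta_v)$.

Suppose $\ell$ and $\ell'$ first differ at depth $k$. One of their two vertices at that depth is light, so $\dist_s(\ell,\ell')\ge r_k$. Since $3\sum_{j\ge k}r_j\le4r_k$, summing over $v\in\ell'\setminus\ell$ proves the first inequality.

For the second, let $v$ be a child of $u$. The three-point identity for Bregman divergences and the optimality of $p^{(u)}$ give
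\[
\frac{r_{|v|}}{\kappa}\big[\D_u(e_v\,\|\,p^{(u)})-\D_u(e_v\,\|\,q^{(u)})\big]
\le\frac{r_{|v|}}\kappa\big\langle\nabla\Phi_u(q^{(u)})-\nabla\Phi_u(p^{(u)}),\,e_v-p^{(u)}\big\rangle
\le\hat c_v-\hat c_u .
\]
The right side telescopes over $v\in\ell$.
\end{proof}

At time $t$, first move the offline leaf to $\ell_t$ and then perform the step. Summing Lemma~\ref{lem:service} over $t$ shows that the service cost is at most $W$.

\subsection{Bounding the movement cost}

Fix a vertex $u$ whose children have depth $k$, and drop the superscript $(u)$. Define
\[
\Psi_u(p):=\sum_{v\text{ light}}\int_0^{p_v}\Big(\frac{2(\theta_v-z)}{a_vz+\theta_v}-1\Big)\,dz,\qquad
m_u:=\sum_{v\text{ light}}|p_v-q_v| .
\]
Light rates are at least $1$, so $|\Psi_u|\le3$.

\begin{lemma}\label{lem:local}
If $\|c\|_\infty\le\varepsilon$, then
\[
m_u\le\frac{8\kappa}{r_k}\sum_v a_vp_v\hat c_v+2\,[\Psi_u(q)-\Psi_u(p)],
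\]
where the sum is over all children of $u$.
\end{lemma}

\begin{proof}
Let $h$ be the heavy child and put $f_v:=\kappa\hat c_v/r_k$. Each $\hat c_v$ is an average of leaf costs, so $0\le f_v\le1/(12\bar a)$.

The KKT conditions for \eqref{eq:step} give numbers $\tilde f_v\le f_v$, with equality whenever $p_v>0$, such that
\[
\lambda_v:=\int_{q_v}^{p_v}\frac{dz}{a_vz+\theta_v}=\tilde f_h-\tilde f_v\qquad\text{for all light }v .
\]
We check that $\tilde f\ge0$. If $p_h>0$, then $\tilde f_h=f_h$. If $p_h=0$, some light $v$ has $p_v>0$ and $p_v\ge q_v$, and then $\tilde f_h=f_v+\lambda_v\ge0$. Finally, a light $v$ with $p_v=0$ has $\lambda_v\le0$, so $\tilde f_v\ge\tilde f_h\ge0$.

For each light $v$, the mean value theorem gives $\xi_v$ between $p_v$ and $q_v$ with $p_v-q_v=(a_v\xi_v+\theta_v)\lambda_v$. It follows that
\[
(q_v-p_v)_+\le(a_v\xi_v+\theta_v)\tilde f_v,\qquad
\int_{q_v}^{p_v}\frac{z\,dz}{a_vz+\theta_v}=\frac{p_v-q_v-\theta_v\lambda_v}{a_v}=\xi_v\lambda_v .
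\]
Put $\xi_h:=1-\sum_{v\text{ light}}\xi_v$. Then
\begin{align*}
m_u+\Psi_u(p)-\Psi_u(q)
&=2\sum_{v\text{ light}}\big[(q_v-p_v)_++(\theta_v-\xi_v)(\tilde f_h-\tilde f_v)\big]\\
&\le2\sum_{v\text{ light}}(a_v+1)\,\xi_v\tilde f_v+2(\xi_h-\theta_h)\tilde f_h .
\end{align*}
For light $v$, use $\xi_v\le p_v+|p_v-q_v|$. For the heavy child, use
\[
\xi_h-\theta_h\le p_h-\theta_h+m_u\le a_hp_h+m_u.
\]
The right side is then at most
\[
4\sum_v a_vp_vf_v+6\bar a\|f\|_\infty m_u\le4\sum_v a_vp_vf_v+m_u/2 .
\]
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of the movement bounds in Theorem~\ref{thm:md}]
For a child $v$ of $u$,
\[
P_v-Q_v=P_u(p_v-q_v)+q_v(P_u-Q_u),
\]
and $\sum_v|p_v-q_v|\le2m_u$. Hence $\Delta_k\le\Delta_{k-1}+\sum_{|u|=k-1}P_um_u$, where $\Delta_0=0$.

Let $\Psi^k(q):=\sum_{|u|=k-1}Q_u\Psi_u(q^{(u)})$. Since $|\Psi_u|\le3$,
\[
\sum_{|u|=k-1}P_u\big[\Psi_u(q^{(u)})-\Psi_u(p^{(u)})\big]\le\Psi^k(q)-\Psi^k(p)+6\Delta_{k-1}.
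\]
Lemma~\ref{lem:local} now gives
\begin{equation}\label{eq:level}
\Delta_k\le13\Delta_{k-1}+\frac{8\kappa}{r_k}\sum_{|v|=k}a_vP_v\hat c_v+2\,[\Psi^k(q)-\Psi^k(p)].
\end{equation}

To remove the potential term, extend the input, for the analysis only, by infinitely many copies of the cost $\varepsilon\mathbf 1\{\ell\ne\ell_0\}$. The offline leaf can return to $\ell_0$, which at most doubles its total distance. By Lemma~\ref{lem:service}, the total service cost $S$ on the extended input is at most $2W$. In particular $P_{\ell_0}\to1$, so every $\Psi^k$ converges to its initial value.

Let $J_k'\ge J_k$ and $A_k$ be the sums of $\Delta_k$ and of $\sum_{|v|=k}a_vP_v\hat c_v$ over the extended input. Since $P_v\hat c_v$ is the service cost paid below $v$, inequality \eqref{eq:rate} gives
\[
\max_kA_k\le S\max_v\psi_s(\eta_v),\qquad \sum_kA_k\le S\max_\ell\sum_{v\in\ell}\psi_s(\eta_v).
\]
Summing \eqref{eq:level} shows, by induction on $k$, that $J_k'$ is finite and
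\[
r_kJ_k'\le\tfrac{13}{32}\,r_{k-1}J_{k-1}'+8\kappa A_k .
\]
Thus $\max_k r_kJ'_k\le14\kappa\max_kA_k$ and $\sum_k r_kJ'_k\le14\kappa\sum_kA_k$. Together with $S\le2W$, these are the required bounds.
\end{proof}

\section{Lower bounds}

In this section, $\infty$ stands for a finite cost so large that no algorithm gains by paying it.

\subsection{Every metric space}

\begin{proof}[Proof of Theorem~\ref{thm:D}(a)]
We use two published results. First, every $n$-point space has a subset $Y$ of size $n^{\Omega(1)}$ with an ultrametric $d'$ satisfying $d'\le d\le3d'$ on $Y$ \cite{BLMN05}. Second, the randomized competitive ratio of MTS on any finite space $Y$ is $\Omega(\log|Y|)$ \cite{BCR23}.

Give the points outside $Y$ cost $\infty$. Cut a trajectory in $Y$ at every step of $d$-length greater than $r/3$. The pieces have $d'$-diameter at most $r/3$, and so $d$-diameter at most $r$. Integrating over $r$ gives $\var\le3\,\move$ on $Y$. The given algorithm is therefore $3\alpha$-competitive on $Y$ in the usual sense, which forces $\alpha=\Omega(\log n)$.
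\end{proof}

\subsection{Every number of scales}

Fix integers $i\ge2$ and $h\ge1$, and set
\[
\zeta:=3^{-i},\qquad H:=10/\zeta,\qquad M:=2h/\zeta^2,\qquad b:=\lceil15e^{8h}\rceil,\qquad w_j:=3^j/4 .
\]

\paragraph{The graphs.}
Let $G_0$ be a unit edge from a source to a sink. The graph $G_{j+1}$ has $b+1$ parallel branches from its source to its sink. Each branch consists of three copies of $G_j$ in series.

Every vertex of $G_j$ lies on a source--sink geodesic of length $3^j$, so $G_j$ has diameter $3^j$. The copies of $G_j$ are isometrically embedded in $G_{j+1}$, and distinct middle copies are at distance at least $2\cdot3^j$. Folding all the first copies onto one of them does not increase distances.

\paragraph{The inputs.}
We define a random input $\sigma_j$ on $G_j$, divided into $3M$ \emph{rounds}. Unspecified costs are $\infty$. A \emph{plain round} on $G_j$ is a single request of cost $w_j$ at the sink. The input $\sigma_0$ consists of plain rounds. The input $\sigma_{j+1}$ has three stages of $M$ rounds each.
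\begin{enumerate}
\item Play one sample of $\sigma_j$ on all the first copies simultaneously. Three of its rounds form one round.
\item Give each middle copy an independent sample of $\sigma_j$, followed by an unlimited supply of plain rounds. A round starts with a request of cost $0$ on all middle copies. Then each of the branches $1,\dots,b$ becomes \emph{active} independently with probability $1/2$, and branch $b+1$ is active exactly when branch $1$ is not. The active branches, one after another, play their next six rounds, while the other middle copies have cost $0$.
\item The \emph{winner} is a branch that was active least often, with ties broken by index. Play a fresh sample of $\sigma_j$ on its last copy, again grouping rounds in threes.
\end{enumerate}

\begin{lemma}\label{lem:online}
Condition on everything before a round of $\sigma_j$. Every online algorithm pays at least $w_j$ in expectation during that round. This holds even if its move at the first request is free and it may quit at any moment for a fee of $\frac52w_j$.
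\end{lemma}

\begin{proof}
The claim is clear for plain rounds. Assume it for $\sigma_j$.

Then $l\le6$ consecutive rounds cost at least $lw_j$ in expectation when the fee is $\frac52w_{j+1}=\frac52w_j+5w_j$. Indeed, an algorithm that quits can be charged $\frac52w_j$ in the current round and $w_j$ in each later one. With $l=3$ this proves the claim in stage 3, and after folding also in stage 1.

In stage 2, the opening request makes the algorithm either quit or choose a middle copy. That branch is then active with probability $1/2$. Moving to another middle copy costs at least $2\cdot3^j\ge\frac52w_{j+1}$, so we may count it as quitting. The coins and the other samples are independent of the sample on this branch. The case $l=6$ therefore gives expected cost at least $\frac12\cdot6w_j=w_{j+1}$.
\end{proof}

\begin{lemma}\label{lem:offline}
There is an offline trajectory for $\sigma_H$ that moves forward along one source--sink geodesic and has expected service cost at most $\frac34Mw_H$.
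\end{lemma}

\begin{proof}
For $\sigma_0$, stay at the sink. For $\sigma_{j+1}$, use the winner's branch. Follow the trajectories of its three samples for as long as they are played, and wait in its middle copy during the other requests of stage 2. Let $S_j$ be the expected service cost, so $S_0=3Mw_0$.

One of the branches $1$ and $b+1$ is active at most $M/2$ times. So the winner never goes past the end of its sample, and $S_{j+1}\le3S_j$.

For even $M$ and integers $0\le t\le M/8$, one has $\Pr[\mathrm{Bin}(M,\frac12)\le M/2-t]\ge\frac1{15}e^{-16t^2/M}$ \cite[Prop.~7.3.2]{MV08}. For $t=\zeta M/2$, the right side is $\frac1{15}e^{-8h}\ge1/b$. So with probability at least $1-1/e>1/2$, the winner never plays the last $\zeta$ fraction of the rounds of its sample. This event and the identity of the winner are independent of the samples.

For $j\ge i$, the last $\zeta=3^{-i}$ fraction of the rounds of $\sigma_j$ is a sample of $\sigma_{j-i}$, as one sees by passing to stage 3 a total of $i$ times. Its expected service cost is $S_{j-i}\ge\zeta S_j$. Hence $S_{j+1}\le3(1-\zeta/6)S_j$ for $j\ge i$. Since $H-i\ge9/\zeta$,
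\[
S_H\le e^{-3/2}\cdot3Mw_H\le\tfrac34Mw_H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}(b)]
Suppose an algorithm on $G_H$ is $1$-competitive for service and $\alpha$-competitive for movement. Running it on the costs $c_t/\alpha$ gives an algorithm whose expected total cost is at most $2\,\serv(\gamma)+2\alpha\,\move(\gamma)$ plus a constant, for every $\gamma$.

Play many independent samples of $\sigma_H$, with the offline trajectory returning to the source after each one. The additive constant becomes negligible, and Lemmas~\ref{lem:online} and~\ref{lem:offline} give
\[
3Mw_H\le\tfrac32Mw_H+4\alpha\cdot3^H .
\]
Thus $\alpha\ge3M/32=\Omega(hH^2)$.

The graph has $(3b+3)^H=2^{O(hH)}$ edges. For large $n$, we can therefore choose $H=\Theta(\lambda)$ and $h=\Theta((\log n)/\lambda)$ so that it has at most $n$ vertices. Then $\alpha=\Omega(\lambda\log n)$.

All distances lie in $[1,3^H]$, so Lemma~\ref{lem:var} gives $\var\le O(H)\,\move$. For the same reason, only $O(H)$ of the numbers $g_k(x)$ are nonzero. Cauchy--Schwarz then gives $\Gamma_{1/2}^2=O(H\log n)$.
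\end{proof}

\begin{thebibliography}{BLMN05}

\bibitem[BCLL19]{BCLL19}
S.~Bubeck, M.~B. Cohen, J.~R. Lee, and Y.~T. Lee.
Metrical task systems on trees via mirror descent and unfair gluing.
\emph{SODA}, 2019.

\bibitem[BCR23]{BCR23}
S.~Bubeck, C.~Coester, and Y.~Rabani.
The randomized $k$-server conjecture is false!
\emph{STOC}, 2023. arXiv:2211.05753.

\bibitem[BLMN05]{BLMN05}
Y.~Bartal, N.~Linial, M.~Mendel, and A.~Naor.
On metric Ramsey-type phenomena.
\emph{Ann. of Math.}, 162, 2005.

\bibitem[BLS92]{BLS92}
A.~Borodin, N.~Linial, and M.~E. Saks.
An optimal on-line algorithm for metrical task system.
\emph{J. ACM}, 39, 1992.

\bibitem[BM04]{BM04}
Y.~Bartal and M.~Mendel.
Multiembedding of metric spaces.
\emph{SIAM J. Comput.}, 34, 2004.

\bibitem[CL19]{CL19}
C.~Coester and J.~R. Lee.
Pure entropic regularization for metrical task systems.
\emph{COLT}, 2019. arXiv:1906.04270.

\bibitem[EL21]{EL21}
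F.~Ebrahimnejad and J.~R. Lee.
Multiscale entropic regularization for MTS on general metric spaces.
arXiv:2111.10908, 2021.

\bibitem[FRT04]{FRT04}
J.~Fakcharoenphol, S.~Rao, and K.~Talwar.
A tight bound on approximating arbitrary metrics by tree metrics.
\emph{J. Comput. System Sci.}, 69, 2004.

\bibitem[JSW08]{JSW08}
R.~L. Jones, A.~Seeger, and J.~Wright.
Strong variational and jump inequalities in harmonic analysis.
\emph{Trans. Amer. Math. Soc.}, 360, 2008.

\bibitem[MV08]{MV08}
J.~Matou\v{s}ek and J.~Vondr\'ak.
\emph{The Probabilistic Method}.
Lecture notes, Charles University, 2008.

\bibitem[Ope26]{Ope26}
OpenAI.
Squared-logarithmic randomized $k$-server on arbitrary metrics.
Preprint, \texttt{github.com/openai/math}, September 2026.

\end{thebibliography}

\end{document}
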